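# A Short Validity Proof for the Asynchronous Primal-Dual Method for Minimum Cost Flow

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the parallel asynchronous primal-dual method of Bertsekas and Castañon, augmenting paths and prices are computed from outdated data, and the prices are merged by taking maxima. We give a short, self-contained proof of their theorem on this method. Complementary slackness, if it holds initially, is preserved under arbitrary delays. If moreover the problem data and the starting flow are integer and old information is eventually discarded, the method terminates, with an optimal flow when the problem is feasible. The proof takes the maxima in the order in which the computations began, rather than the order in which they finished.

**Keywords:** Network optimization, primal-dual method, asynchronous algorithms, complementary slackness

## 1. Introduction

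Let $(\mathcal N,\mathcal A)$ be a finite directed graph with integer arc costs $a_{ij}$, flow bounds $b_{ij},c_{ij}$, and node supplies $s_i$. The minimum cost flow problem asks for arc flows $f_{ij}$ that

$$\text{minimize}\quad \sum_{(i,j)\in\mathcal A}a_{ij}f_{ij} \tag{LNF}$$

subject to

$$\sum_{\{j\mid(i,j)\in\mathcal A\}}f_{ij}-\sum_{\{j\mid(j,i)\in\mathcal A\}}f_{ji}=s_i,\quad \forall\, i\in\mathcal N, \tag{1}$$

$$b_{ij}\le f_{ij}\le c_{ij},\quad \forall\,(i,j)\in\mathcal A. \tag{2}$$

The primal-dual method of Ford and Fulkerson [5] solves it by alternately raising node prices and sending flow along a path, always keeping complementary slackness. For the assignment problem, Balas et al. [1] showed that disjoint paths computed from the same data can be used together, provided each node takes the largest price proposed for it. Bertsekas and Castañon extended this rule to asynchronous computation, first for assignment [2] and then for (LNF) [3]. The main result of [3], Propositions 2 and 3 there, is the validity of the asynchronous method. The difficulty is that a proposed price vector is tailored to an old flow, and may violate complementary slackness with the current one.

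The proof in [3] is the only earlier one for (LNF) that we know. It follows, for every node, the sum of its price and its distance to the nodes of negative surplus. Three interdependent relations are proved for this sum, one of them by distinguishing three ways in which two paths can meet. Complementary slackness is then checked arc by arc in four cases, two of which require going back through the history of the arc.

We prove the same result by a rearrangement. The current price vector is the maximum of the initial vector and all accepted proposals, and a maximum can be evaluated in any order. So, for the analysis, we enter each proposal at the time its input was *read*, when it still fits the flow. Each price update then combines vectors that satisfy complementary slackness with the *same* flow, and each augmentation is justified by a single subtraction. Distances appear only in the analysis of one serial iteration. Their evolution in time, the intersections of paths, and the histories of arcs are not needed.

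Several ingredients are borrowed. From [3] we take the observation that nodes of negative surplus keep their initial prices, the comparison of two price vectors along an augmenting path (cf. Lemmas 2 and 3(b) there), and the termination argument. The closure of difference constraints under maxima is classical; see e.g. [4]. Auxiliary sequences that reorder commuting updates are used for asynchronous stochastic gradient methods by Mania et al. [6] and Mishchenko et al. [7], with sums in place of maxima. Our contribution is to show that such a reordering replaces the main argument of [3]. No result of these papers is assumed.

Section 2 states the method and proves the facts needed about a serial iteration. Section 3 proves validity. The hybrid with single node relaxation sketched in Section 4 of [3] is a different algorithm and is not considered here.

## 2. The serial and asynchronous methods

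A flow vector $f$ is *capacity-feasible* if it satisfies (2), and *feasible* if it also satisfies (1). The *surplus* of node $i$ is

$$g_i=s_i+\sum_{\{j\mid(j,i)\in\mathcal A\}}f_{ji}-\sum_{\{j\mid(i,j)\in\mathcal A\}}f_{ij},$$

and $i$ is a *deficit node* of $f$ if $g_i<0$.

To treat both directions of an arc alike, we associate with each arc $(i,j)$ two *edges*, each the *reverse* of the other. One goes from $i$ to $j$, with cost $a_{ij}$ and residual capacity $c_{ij}-f_{ij}$. The other goes from $j$ to $i$, with cost $-a_{ij}$ and residual capacity $f_{ij}-b_{ij}$. We write $a_e$ for the cost of an edge $e$, and call $e$ *unblocked* if its residual capacity is positive.

A flow vector $f$ and a price vector $p\in\mathbb R^{\mathcal N}$ satisfy *complementary slackness* (CS) if $f$ is capacity-feasible and

$$p_i\le a_e+p_j\quad\text{for every unblocked edge } e \text{ from } i \text{ to } j. \tag{3}$$

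An edge $e$ from $i$ to $j$, unblocked or not, is *tight* for $p$ if $p_i=a_e+p_j$. The reverse of a tight edge is tight. We denote the componentwise maximum by $p\vee q$. For a fixed flow, if $p$ and $q$ satisfy (3) then so does $p\vee q$, because

$$\max\{p_i,q_i\}\le\max\{a_e+p_j,\,a_e+q_j\}=a_e+\max\{p_j,q_j\}. \tag{4}$$

An *augmenting path* is a simple directed path of unblocked edges from a node $i$ with $g_i>0$ to a deficit node $j$. To *augment* is to send $\delta$ units of flow along it, where $\delta$ is the least of $g_i$, $-g_j$, and the residual capacities of its edges. This preserves capacity-feasibility, lowers the total absolute surplus by $2\delta$, and creates no new deficit node. The only edges that can become unblocked are reverses of edges of the path.

The serial method repeats the following computation, each time adopting the new prices and augmenting along the path found.

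### Primal-dual computation

The input is a pair $(f,p)$ satisfying CS, with $f$ not feasible. Select a node $i$ with $g_i>0$. If there is none, or if no augmenting path starts at the selected node, report that the problem is infeasible.

Otherwise, give each unblocked edge $e$, from $m$ to $n$ say, the nonnegative length $a_e+p_n-p_m$. Let $v_j$ be the shortest distance from $i$ to $j$, with $v_j=\infty$ if $j$ is unreachable. Let $d$ be the least $v_j$ over the deficit nodes. Return an augmenting path $\bar P$ from $i$ of length $d$, and the prices

$$\bar p_j=p_j+\max\{0,\,d-v_j\},\quad\forall\, j\in\mathcal N. \tag{5}$$

The output has three standard properties.

**PROPOSITION 1.** *If the computation returns $\bar P$ and $\bar p$ on input $(f,p)$, then:*

*(a) $(f,\bar p)$ satisfies CS.*

*(b) Every edge of $\bar P$ is tight for $\bar p$.*

*(c) $\bar p_j=p_j$ at every deficit node $j$ of $f$.*

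*Proof.* We have $\bar p=p\vee u$, where $u_j=p_j+d-v_j$ (possibly $-\infty$). For an unblocked edge $e$ from $m$ to $n$, the triangle inequality $v_n\le v_m+a_e+p_n-p_m$ reads $u_m\le a_e+u_n$, so (4) gives (a). Along the shortest path $\bar P$ these inequalities are equalities, and $\bar p=u$ there because $v_j\le d$. This gives (b). At a deficit node $v_j\ge d$, which gives (c). □

The asynchronous method of [3] generates pairs $(f(k),p(k))$, $k=1,2,\ldots$, from a pair $(f(1),p(1))$ satisfying CS. Iteration $k$ works with data read at an arbitrary time $\tau_k\in\{1,\ldots,k\}$.

### Iteration $k$ of the asynchronous method

If $f(k)$ is feasible, stop. Otherwise apply the primal-dual computation to $(f(\tau_k),p(\tau_k))$, and stop if it reports infeasibility. Let $\bar P_k$ and $\bar p(k)$ be its output.

The iteration is *compatible* if $\bar P_k$ is also an augmenting path for $f(k)$. In that case, $f(k+1)$ results from augmenting $f(k)$ along $\bar P_k$, and

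$$p(k+1)=p(k)\vee\bar p(k). \tag{6}$$

An incompatible iteration leaves the flow and the prices unchanged.

The computation requires an input satisfying CS, so the induction below also shows that every iteration is well defined.

## 3. Validity of the asynchronous method

For each time $t$, define the set of price vectors

$$\Pi(t)=\{\,q\mid (f(t),q)\text{ satisfies CS, and } q_j=p_j(1)\text{ at every deficit node } j \text{ of } f(t)\,\}.$$

By (4), $\Pi(t)$ is closed under $\vee$. By Proposition 1(a) and (c),

$$p(\tau_t)\in\Pi(\tau_t)\quad\Rightarrow\quad\bar p(t)\in\Pi(\tau_t). \tag{7}$$

We need one lemma, which says when a price vector survives an augmentation.

**LEMMA 1.** *Let iteration $t$ be compatible, with $p(\tau_t)\in\Pi(\tau_t)$. If $q\in\Pi(t)$ and $q\ge\bar p(t)$, then $q\in\Pi(t+1)$.*

*Proof.* Let $e$ be an edge of $\bar P_t$, from $i$ to $j$. By compatibility it is unblocked for $f(t)$, so $q_i\le a_e+q_j$. By Proposition 1(b), $\bar p_i(t)=a_e+\bar p_j(t)$. Subtracting, we get

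$$0\le q_i-\bar p_i(t)\le q_j-\bar p_j(t).$$

Thus $q-\bar p(t)$ is nonnegative and nondecreasing along $\bar P_t$. The last node of $\bar P_t$ is a deficit node of both $f(t)$ and $f(\tau_t)$, so $q$ and, by (7), $\bar p(t)$ both agree with $p(1)$ there. Hence $q=\bar p(t)$ on the whole path.

The edges of $\bar P_t$ and their reverses are therefore tight for $q$. The augmentation unblocks no other edge and creates no deficit node, so $q\in\Pi(t+1)$. □

**PROPOSITION 2.** *If $(f(1),p(1))$ satisfies CS, then so does every pair $(f(k),p(k))$ of the asynchronous method, for any choice of the times $\tau_k\le k$.*

*Proof.* We show by induction that $p(k)\in\Pi(k)$. This holds for $k=1$. Suppose that it holds at times $1,\ldots,k$, and that the method does not stop at iteration $k$. Let $S$ be the set of compatible iterations among $1,\ldots,k$, and put

$$q(t)=p(1)\vee\bigvee_{s\in S,\ \tau_s\le t}\bar p(s),\qquad t=0,1,\ldots,k. \tag{8}$$

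Then $q(0)=p(1)\in\Pi(1)$, and $q(k)=p(k+1)$ by (6). To conclude that $p(k+1)\in\Pi(k+1)$, it suffices to check that for $t=1,\ldots,k$,

$$q(t-1)\in\Pi(t)\quad\Rightarrow\quad q(t)\in\Pi(t)\quad\Rightarrow\quad q(t)\in\Pi(t+1).$$

For the first implication, $q(t)$ is the maximum of $q(t-1)$ and vectors $\bar p(s)$ with $\tau_s=t$. These vectors lie in $\Pi(t)$ by (7) and the induction hypothesis, and $\Pi(t)$ is closed under $\vee$.

For the second, if iteration $t$ is incompatible then $\Pi(t+1)=\Pi(t)$. If it is compatible, then $q(t)\ge\bar p(t)$ because $\tau_t\le t$, and Lemma 1 applies. □

For termination, old information must eventually be discarded. As in [3], we require that in any infinite run

$$\lim_{k\to\infty}\tau_k=\infty. \tag{9}$$

We also take the starting flow to be integer. This assumption is stated in [3] for the serial method, and is implicit in the count of compatible iterations in the proof of Proposition 3 there.

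**PROPOSITION 3.** *Let $(f(1),p(1))$ satisfy CS, let $f(1)$ be integer, and assume (9). Then the asynchronous method stops after finitely many iterations. It ends with an optimal flow if (LNF) is feasible, and with a report of infeasibility otherwise.*

*Proof.* The flows remain integer, so each compatible iteration lowers the total absolute surplus by at least 2. In an infinite run, all iterations from some time $K$ on would therefore be incompatible. By (9), some $k$ has $K\le\tau_k\le k$. Then $f(\tau_k)=f(k)$, so iteration $k$ is compatible, a contradiction.

Suppose the method stops at a pair $(f,p)$ with $f$ feasible. For any feasible $f'$, equation (1) gives

$$\sum_{(i,j)\in\mathcal A}a_{ij}(f'_{ij}-f_{ij})=\sum_{(i,j)\in\mathcal A}(a_{ij}+p_j-p_i)(f'_{ij}-f_{ij}).$$

By Proposition 2, $(f,p)$ satisfies CS, so each term on the right is nonnegative. Hence $f$ is optimal.

Suppose instead that a computation with input flow $f$ reports infeasibility. If no node has positive surplus, then $\sum_i s_i=\sum_i g_i<0$, and (1) has no solution. Otherwise, let $T$ be the set of nodes reachable by unblocked edges from the selected node. It contains no deficit node, so its total surplus is positive. All arcs leaving $T$ are at their upper bounds and all arcs entering $T$ are at their lower bounds, so no capacity-feasible flow makes this total smaller. In both cases the report is correct. □

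The synchronous method of [3] is a special case. A round that begins at time $k$ and computes $m\le|\mathcal N|$ paths from the same pair corresponds to $\tau_k=\cdots=\tau_{k+m-1}=k$. The delays are then bounded, so (9) holds automatically.
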